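# The Logarithmic Dimension Dependence of Mean-Field Variational Inference Is Minimax Optimal Under Linear Gradient Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that no algorithm avoids the $\log d$ factor in the complexity of mean-field black-box variational inference (BBVI) on strongly log-concave targets whose score grows at most linearly away from the mode. The guarantee of Kim et al. (2025), stated for log-smooth targets, extends to this class. Specifically, let $\mu$, $L$, and $\bar L\ge L$ be the strong convexity, growth, and global smoothness constants, with $\kappa=L/\mu\ge2$. For the Gaussian family, the minimax relative squared error after $T$ queries is
$$\Theta\big(\kappa^2(\log N)/T\big),\qquad N=\min\{d,\;T,\;\bar L/L\},$$
once $N$ exceeds a fixed polynomial in $\kappa\log T$. The lower bound covers adaptive randomized algorithms that observe derivatives of all orders. For the Laplace and Student-$t_\nu$ families at polynomial budgets, the optimal dimension factors are $\log^2d$ and $d^{2/\nu}$. We also give a log-smooth target that attains the gradient variance bound of Kim et al.

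## 1 Introduction

Variational inference replaces an intractable distribution $\pi\propto e^{-\ell}$ on $\mathbb R^d$ by the closest member of a tractable family. Its black-box form (Ranganath et al., 2014; Kucukelbir et al., 2017) runs stochastic gradient descent on the KL divergence and accesses the target only pointwise. In high dimensions, a standard choice is the mean-field location-scale family, which shifts and rescales each coordinate of a vector $u$ of i.i.d. base variables.

Kim et al. (2025) explained why this choice scales well. If $\ell$ is $\mu$-strongly convex and $L$-smooth, their bound on the number of iterations needed for squared error $\epsilon$ has leading term $O(\kappa^2M_d\,\sigma_*^2/\epsilon)$. Here $\sigma_*^2$ is the second moment of the optimal approximation about the mode, and
$$M_d\triangleq\mathbb E\max_{j\le d}u_j^2$$
is of order $\log d$ for a Gaussian base. As evidence that $M_d$ is needed, they constructed a matrix field for which their variance calculation is tight, while cautioning that it need not be a Hessian. This leaves open whether actual targets force the factor $M_d$. It also leaves open whether control variates, quasi-Monte Carlo, or higher derivatives could remove it.

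Formally, smoothness plays two roles. It bounds the growth of $\nabla\ell$ away from the mode, and it bounds the variation of $\nabla\ell$ between arbitrary points. We call the two constants $L$ and $\bar L$. The rate above requires only the first (Section 2.4).

In this work, we prove that this form of the rate is optimal among all algorithms (Section 3). For the Gaussian family, the bounds match up to universal constants, jointly in the condition number, the dimension, and the budget. They also show how far the logarithm can be improved: $\log d$ can be lowered to $\log\min\{d,T,\bar L/L\}$, and in the regime stated above it can be lowered no further. For heavier-tailed families, the larger values of $M_d$ are likewise unavoidable.

The proof starts from an observation about the matrix field $H$ of Kim et al. Up to a sign convention, $H(z)z$ is the gradient of a strongly convex function whose kinks select the largest coordinate (Section 4). We replace the coordinates by the words of an error-correcting code and hide independent bits behind the words. A query reveals at most one bit. Each bit affects the scale parameters unusually strongly, because it acts only where certain coordinates of $u$ are extreme.

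## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\circ$ for the entrywise product, and $t_+=\max\{t,0\}$. Unless stated otherwise, constants hidden by $\lesssim$ depend only on the base distribution.

### 2.1 Problem Setup

**Definition 1 (Target Class).** For $0<\mu\le L\le\bar L\le\infty$, let $\mathcal F$ be the set of $C^2$ functions $\ell:\mathbb R^d\to\mathbb R$ such that, for all $z$,
$$\mu \mathrm I\preceq\nabla^2\ell(z)\preceq\bar L\,\mathrm I\qquad\text{and}\qquad\|\nabla\ell(z)\|\le L\|z\|.$$
We write $\kappa\triangleq L/\mu$.

The usual log-smooth class is the case $\bar L=L$. The mode is at the origin and is known to the algorithm. This strengthens the lower bounds and removes the initialization terms from the upper bounds.

### 2.2 Variational Family

For $\lambda=(m,c)\in\mathbb R^d\times(0,\infty)^d$, let $q_\lambda$ be the law of $m+c\circ u$, where the $u_i$ are i.i.d. with density $\varphi$. Up to an additive constant, $\mathrm D_{\rm KL}(q_\lambda,\pi)$ equals
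$$F(\lambda)\triangleq f(\lambda)-\sum_i\log c_i,\qquad f(\lambda)\triangleq\mathbb E\,\ell(m+c\circ u).$$

**Assumption 1.** The density $\varphi$ is symmetric, $\mathbb Eu_i^2=1$, and $r_4\triangleq\mathbb Eu_i^4<\infty$.

Then $f$ is $\mu$-strongly convex (Domke, 2020), and $F$ has a unique minimizer $\lambda_*$. We set $\sigma_*^2\triangleq\|\lambda_*\|^2$. The minimax lower bounds need one further condition.

**Assumption 2.** The density $\varphi$ is positive and locally absolutely continuous, and $\varsigma(t)\triangleq1+t\varphi'(t)/\varphi(t)$ satisfies $\mathbb E\,\varsigma(u_i)^8<\infty$.

The standardized Gaussian, Laplace, and Student-$t_\nu$ ($\nu>4$) densities satisfy both assumptions. We define the quantile $t_\varphi(n)$ by $\mathbb P[u_i>t_\varphi(n)]=1/n$.

### 2.3 Algorithm Setup

A query at $z$ returns $\ell(z)$ and all derivatives of $\ell$ that exist at $z$. An algorithm makes $T$ queries, adaptively and possibly at random, and returns $\hat\lambda\in\mathbb R^{2d}$. Its computation is unrestricted.

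**Definition 2 (Minimax Relative Risk).**
$$\mathcal R_T\triangleq\inf_{\text{algorithms}}\ \sup_{\ell\in\mathcal F}\ \frac{\mathbb E\|\hat\lambda-\lambda_*\|^2}{\sigma_*^2}.$$

For upper bounds we use stochastic proximal gradient descent (SPGD),
$$\lambda_{t+1}=\operatorname{prox}_{\gamma_t}\big(\lambda_t-\gamma_t\widehat{\nabla f}(\lambda_t;u_t)\big).$$
The proximal map fixes $m$ and sends $c_i$ to $(c_i+\sqrt{c_i^2+4\gamma_t})/2$. The estimator is the reparametrization gradient
$$\widehat{\nabla f}(\lambda;u)=(g,\;u\circ g),\qquad g=\nabla\ell(m+c\circ u).$$
Its *clipped* version truncates the multiplier $u$ in $u\circ g$ entrywise to $[-\tau,\tau]$ and leaves $g$ unchanged.

### 2.4 General Analysis of Stochastic Proximal Gradient Descent

**Proposition 1.** Suppose Assumption 1 holds. Then
$$\mathcal R_T\le36\,\kappa^2\,(1+r_4+M_d)/T.$$
If $\varphi$ is Gaussian and $N\triangleq\min\{d,T,\bar L/L\}$, then also
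$$\mathcal R_T\le36\,\kappa^2\,(27+8\log N)/T.$$

*Proof.* See Appendix B.1. ∎

The first bound is the rate of Kim et al. (2025), and it holds even when $\bar L=\infty$. Its proof combines their variance calculation with an SPGD analysis in the style of Domke et al. (2023).

## 3 Main Results

### 3.1 General Result

Our first result shows that every algorithm pays for the extreme values of the base distribution.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and fix an integer $k\ge3$. There are $c,C>0$, depending only on $\varphi$ and $k$, such that if

1. $\kappa>1$ and $d\ge C\kappa^9$,
2. $\bar L\ge d^5L$, and
3. $d^3\le T\le d^k$,

then
$$\mathcal R_T\ \ge\ c\,(\kappa-1)^2\,\frac{t_\varphi(cd/\kappa)^2}{T}.$$

*Proof.* See Appendix B.2. ∎

The hard targets are infinitely differentiable, and the bound already holds for the error in the scale parameters alone. The coefficient $(\kappa-1)^2$ is the one that multiplies $M_d$ in Kim et al. (2025, §3.1).

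### 3.2 Special Cases with Matching Dimension Dependence

**The Gaussian Family.** Here a better code gives universal constants and allows superpolynomial budgets.

**Theorem 2.** Suppose $\varphi$ is Gaussian. There are universal $c,C>0$ such that, if $\kappa>1$, $T\ge3$, and $N=\min\{d,T,\bar L/L\}\ge C(\kappa\log T)^{40}$, then
$$c\,(\kappa-1)^2\,\frac{\log N}{T}\ \le\ \mathcal R_T\ \le\ C\,\kappa^2\,\frac{\log N}{T}.$$

*Proof.* See Appendix B.2. ∎

For example, let $d$ be large, $\bar L\ge dL$, and $2\le\kappa\le d^{1/100}$. Then $\mathcal R_T\asymp\kappa^2(\log d)/T$ for all $d\le T\le\exp(d^{1/100})$. In this range, plain BBVI is optimal up to a constant among all methods, including those that use derivatives of every order.

**Families with Heavier Tails.** For the usual heavy-tailed bases, $t_\varphi(d)^2$ and $M_d$ have the same order.

**Corollary 1.** Suppose the conditions of Theorem 1 hold with $\kappa\ge2$. Up to constants depending on $\varphi$ and $k$, the Laplace family has $\mathcal R_T\asymp\kappa^2(\log d)^2/T$, and the Student-$t_\nu$ family has
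$$\kappa^{2-2/\nu}\,d^{2/\nu}/T\ \lesssim\ \mathcal R_T\ \lesssim\ \kappa^2\,d^{2/\nu}/T.$$

*Proof.* See Appendix B.2. ∎

**Remark 1.** The lower bounds require $\bar L/L$ to be large. Some such condition is necessary, since the Gaussian bound in Proposition 1 contains no $d$ when $\bar L=L$. The exponents in our conditions have not been optimized.

## 4 Analysis of the Hard Targets

### 4.1 Overview

Let $\alpha=(L+\mu)/2$, $\beta=(L-\mu)/2$, and $\hat z=z/\|z\|$. Let $e(z)=\operatorname{sign}(z_i)\mathrm e_i$ for the index $i$ that maximizes $|z_i|$. Apart from this sign, the worst-case field of Kim et al. (2025, §4.3) is
$$H(z)=\alpha \mathrm I+\tfrac\beta2\big(e(z)\hat z^\top+\hat z\,e(z)^\top\big).$$

**Proposition 2.** The function $\ell_{\rm w}(z)=\frac\alpha2\|z\|^2+\frac\beta2\|z\|\,\|z\|_\infty$ is $\mu$-strongly convex. Almost everywhere, $\nabla\ell_{\rm w}(z)=H(z)z$ and $\|\nabla\ell_{\rm w}(z)\|\le L\|z\|$.

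*Proof.* See Appendix B.3.1. ∎

Their example thus comes from an actual target, which has linear gradient growth but is not smooth. This motivates Definition 1. Their variance bound (Kim et al., 2025, §4.2), which compares the estimator at two arbitrary parameters, is attained even by a smooth target.

**Proposition 3.** Suppose Assumption 1 holds, $d\ge2$, and $\mu<L$. There are a $C^\infty$ function $\ell$ with $\mu \mathrm I\preceq\nabla^2\ell\preceq L\mathrm I$ and parameters $\lambda\ne\lambda'$ such that
$$\mathbb E\|\widehat{\nabla f}(\lambda;u)-\widehat{\nabla f}(\lambda';u)\|^2\ge\tfrac1{80}(L-\mu)^2M_{d-1}\|\lambda-\lambda'\|^2.$$

*Proof.* See Appendix B.3.2. ∎

Neither proposition constrains other algorithms. For that, we need targets with more unknown pieces than there are queries, where no query reveals two pieces. The objective must also have bounded curvature, so that the unknown pieces move its minimizer.

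### 4.2 Construction

Replacing $\ell(z)$ by $\ell(z/\sqrt\mu)$ preserves the relative risk, so we take $\mu=1$ and $L=\kappa>1$.

**Codes.** Let $Q$ be a power of two and $r\ge1$ an integer. Let $\mathcal C_0\subseteq\mathcal C\subseteq\mathbb F_Q^r$ be additive subgroups, where $\mathcal C$ contains all constant words. The hidden bits $\theta\in\{0,1\}^\Omega$ are indexed by the cosets $\Omega=\mathcal C/\mathcal C_0$. Write $s=|\Omega|$, and let $[I]$ be the coset of a word $I$. Set
$$n=rQ,\qquad R=\sqrt n,\qquad G=(\kappa-1)R/4,\qquad p=\lceil256\,r_4\kappa n\rceil,\qquad\eta=n^{-3}.$$

Split $z=(x,y)\in\mathbb R^p\times\mathbb R^n$. Arrange $y$ in $r$ blocks, each indexed by $\mathbb F_Q$. A word $I\in\mathcal C$ selects one coordinate from each block, and we identify $I$ with this set of coordinates. Define
$$w_I=r^{-1/2}\mathbf 1_I,\qquad h_I(y)=\langle w_I,y\rangle,\qquad\operatorname{gap}_I=h_I-\max_{J\ne I}h_J.$$

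**Hidden pieces.** Consider the convex, $1$-Lipschitz function
$$V_\theta=\max\Big\{\max_{I\ne J}\frac{h_I+h_J}2+\eta,\ \max_{I:\,\theta_{[I]}=1}h_I\Big\}.$$
Only the largest $h_I$ can exceed the first term. Therefore
$$V_\theta=V_0+\sum_{I\in\mathcal C}\theta_{[I]}\big(\operatorname{gap}_I/2-\eta\big)_+.\tag{1}$$
Fix an even $C^\infty$ density supported in $[-1,1]$. Let $\xi$ have i.i.d. coordinates drawn from it and multiplied by $\eta/(2\sqrt r)$. Put $W_\theta(y)=\mathbb E\,V_\theta(y+\xi)$.

**Targets.** Let $\Psi$ be a convex $C^\infty$ function with $\Psi=0$ on $(-\infty,R]$, $\Psi'=G$ on $[2R,\infty)$, and $\Psi''\le2G/R$. Define
$$S_\theta(z)=\frac1{\sqrt p}\sum_{i=1}^p\sqrt{x_i^2+1/p}+W_\theta(y),\qquad P_\theta=\Psi(S_\theta),\qquad\ell_\theta(z)=\tfrac12\|z\|^2+P_\theta(z).$$
The variable $x$ plays the role of the factor $\|z\|$ in $\ell_{\rm w}$. It keeps the slope $\Psi'$ equal to $G$ on typical draws, although the slope vanishes near the mode.

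**Signal.** Draw $\theta$ uniformly, and let $\lambda^\circ=(m^\circ,c^\circ)$ be the variational optimum for the average target $\mathbb E_\theta\ell_\theta$. Let $I_*$ and $J_*$ be the words with the largest and second largest values of $h_I(m_y^\circ+c_y^\circ\circ u_y+\xi)$. The *signal* of the code is
$$\Gamma\triangleq\big\|\,\mathbb E[\,u_y\circ(w_{I_*}-w_{J_*})\mid I_*\in\mathcal C_0\,]\,\big\|.$$

### 4.3 Lower Bound on the Risk

**Lemma 1.** Suppose Assumptions 1 and 2 hold. There are $Q_0$ and $K\ge1$, depending only on $\varphi$, with the following property. If
$$Q\ge Q_0\qquad\text{and}\qquad\kappa r\le Q^{1/8},\tag{2}$$
and if $s\ge\max\{Q^3,8KT\}$, $\Gamma^2\ge768K$, $d\ge p+n$, and $\bar L\ge Q^5L$, then
$$\mathcal R_T\gtrsim(\kappa-1)^2\,\Gamma^2/s.$$

*Proof sketch.* The terms in (1) have separated supports, so $T$ queries reveal at most $T$ bits. Flipping one bit changes the scale gradient at $\lambda^\circ$ by a vector of norm about $G\Gamma/s$. The unrevealed bits together leave an uncertainty of about $G\Gamma/\sqrt s$ in that gradient.

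Although $G$ is large, a given coordinate lies in $I_*\cup J_*$ with probability at most $2/Q$. This keeps the curvature in the scales of $y$ bounded, so the minimizer is about as uncertain as the gradient. Finally, $G^2\asymp(\kappa-1)^2n$, whereas $\sigma_*^2\lesssim n$ on average. The full proof is in Appendix B.3.3. ∎

It remains to find codes with a large signal.

**Lemma 2.** Suppose Assumptions 1 and 2 and condition (2) hold, and $s$ is a power of two.

(a) If $Q\le s\le Q^r$, some pair $(\mathcal C,\mathcal C_0)$ with $s$ cosets has $\Gamma\ge r^{-3/2}\big(2^{-r}t_\varphi(Q)-r-1\big)$.

(b) There is a universal integer $A\ge2$ such that the following holds. If $\varphi$ is Gaussian, $Q^k\le s\le Q^{k+1}$ for an integer $k\ge1$, and $r=Ak$, then some pair with $s$ cosets has $\Gamma\ge(2/A)\sqrt{\log Q}-1$.

*Proof.* See Appendix B.3.4. ∎

Part (b) uses Reed–Solomon codes. Their large distance prevents $J_*$ from cancelling most of the extreme coordinates of $I_*$, so the signal does not decay as $s$ grows.

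## 5 Discussion

### 5.1 Related Works

Convergence rates for BBVI on strongly log-concave targets were established by Domke et al. (2023) and Kim et al. (2023). The latter conjectured the logarithmic dependence that Kim et al. (2025) proved. Subsequent upper bounds treat Hessian-based estimators (Kim et al., 2026) and preconditioning with dynamic batches (Labarrière et al., 2026). The tightness results of Domke (2019) and Kim et al. (2025) concern the variance of a fixed estimator.

The closest lower bound for arbitrary algorithms is due to Park et al. (2026). By hiding one cap of a convex body, they show that full-covariance Gaussian inference needs $\kappa^{1-o(1)}$ queries at fixed accuracy in dimension $\Theta(\log^2\kappa)$. Their result concerns globally smooth targets and does not address the dependence on accuracy or the order statistics of the base.

The growth condition in Definition 1 is the upper error bound studied by Guille-Escuret et al. (2021). Goujaud et al. (2022) analyze the related quadratic upper bound and use $\|z\|_\infty^2$ as a hard instance.

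Several of our tools are classical. Random bumps with disjoint supports go back to Bakhvalov (1959), and maxima of affine functions as hard instances to Nemirovski and Yudin (1983). Klivans et al. (2008) hide bits in the facets of convex sets in Gaussian space. Lemma 5 below is the winner-gap argument of Beier and Vöcking (2006).

### 5.2 Conclusions

Under linear gradient growth, the order statistic $M_d$ of Kim et al. is a cost of the inference problem itself for the Gaussian, Laplace, and Student-$t$ families. No choice of gradient estimator removes it in the regimes above.

Two gaps remain. For Student-$t$ families, our bounds differ by a factor $\kappa^{2/\nu}$. For the Gaussian family, our lower bound does not cover values of $N$ below a polynomial in $\kappa\log T$.

## References

- N. S. Bakhvalov (1959). On the approximate calculation of multiple integrals. English translation in *J. Complexity* 31, 2015.
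- R. Beier and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35.
- J. Domke (2019). Provable gradient variance guarantees for black-box variational inference. *NeurIPS*.
- J. Domke (2020). Provable smoothness guarantees for black-box variational inference. *ICML*.
- J. Domke, R. Gower, and G. Garrigos (2023). Provable convergence guarantees for black-box variational inference. *NeurIPS*.
- B. Goujaud, A. Taylor, and A. Dieuleveut (2022). Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033.
- C. Guille-Escuret, B. Goujaud, M. Girotti, and I. Mitliagkas (2021). A study of condition numbers for first-order optimization. *AISTATS*.
- K. Kim, J. Oh, K. Wu, Y.-A. Ma, and J. R. Gardner (2023). On the convergence of black-box variational inference. *NeurIPS*.
- K. Kim, Y.-A. Ma, T. Campbell, and J. R. Gardner (2025). Nearly dimension-independent convergence of mean-field black-box variational inference. *NeurIPS*. arXiv:2505.21721.
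- K. Kim, Q. Fu, Y.-A. Ma, J. R. Gardner, and T. Campbell (2026). Stochastic gradient variational inference with Price's gradient estimator from Bures–Wasserstein to parameter space. arXiv:2602.18718.
- A. Klivans, R. O'Donnell, and R. Servedio (2008). Learning geometric concepts via Gaussian surface area. *FOCS*.
- A. Kucukelbir, D. Tran, R. Ranganath, A. Gelman, and D. Blei (2017). Automatic differentiation variational inference. *JMLR* 18.
- H. Labarrière, C. Molinari, S. Villa, and L. Rosasco (2026). SGD for variational inference: Tackling unbounded variance via preconditioning and dynamic batching. arXiv:2605.07531.
- M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- J. R. Park, U. Jang, and Y. Chen (2026). Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020.
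- R. Ranganath, S. Gerrish, and D. Blei (2014). Black box variational inference. *AISTATS*.

## A Auxiliary Lemmas

**Lemma 3.** Suppose Assumptions 1 and 2 hold. Then $\varphi$ is bounded and $\mathbb E\,\varsigma(u_i)=0$. For every bounded $C^1$ function $\chi$ with bounded derivative,
$$\mathbb E[u_i\chi'(u_i)]=-\mathbb E[\chi(u_i)\varsigma(u_i)],\qquad\mathbb E[u_i^2\chi'(u_i)]=-\mathbb E[\chi(u_i)\,u_i(1+\varsigma(u_i))].$$

*Proof.* The functions $t\varphi$ and $t^2\varphi$ are integrable, as are their derivatives $\varsigma\varphi$ and $t(1+\varsigma)\varphi$. Hence they vanish at infinity, and we may integrate by parts. The choice $\chi=1$ gives $\mathbb E\varsigma=0$. Finally, $\varphi$ is continuous and vanishes at infinity. ∎

**Lemma 4.** For every $\theta$, $\;0\preceq\nabla^2W_\theta\preceq4r\operatorname{diag}(\nabla^2W_\theta)$.

*Proof.* The function $V_\theta$ is convex and piecewise affine. Its distributional Hessian is a sum, over the facets between adjacent pieces, of $vv^\top/\|v\|$ times surface measure, where $v$ is the jump in the gradient. Each $v$ has at most $4r$ nonzero entries, so $vv^\top\preceq4r\operatorname{diag}(vv^\top)$ by Cauchy–Schwarz. Convolution with a density preserves the inequalities. ∎

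**Lemma 5.** Suppose $Y\in\mathbb R^n$ has independent coordinates with densities at most $D$. The two largest values of $h_I(Y)$ differ by at most $\delta$ with probability at most $n\sqrt rD\delta$.

*Proof.* Some coordinate $j$ lies in the best word but not in the second best. For this $j$, the difference equals
$$\max_{I\ni j}h_I(Y)-\max_{I\not\ni j}h_I(Y).$$
For each fixed $j$, this expression is $Y_j/\sqrt r$ plus a function of the other coordinates. It lies in $[0,\delta]$ with probability at most $\sqrt rD\delta$. Sum over $j$. ∎

## B Proofs

### B.1 Proof of Proposition 1

Suppose that, for some $a\ge1$ and all $\lambda$, an estimator satisfies
$$\mathbb E\|\widehat{\nabla f}\|^2\le aL^2\|\lambda\|^2,\qquad\|\mathbb E\widehat{\nabla f}-\nabla f\|^2\le L^2\|\lambda\|^2/T.\tag{3}$$
We show that $\mathcal R_T\le36a\kappa^2/T$. If $T<16\kappa^2$, the output $0$ suffices. Otherwise, run SPGD from $\lambda_0=0$ with $\gamma_t=2/(\mu(t+t_0))$ and $t_0=32a\kappa^2$.

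Definition 1 gives $\mathbb E\|g\|^2\le L^2\|\lambda\|^2$. Bessel's inequality for the orthonormal pair $1,u_i$ then gives $\|\nabla f(\lambda_*)\|^2\le L^2\sigma_*^2$.

Let $e_t=\|\lambda_t-\lambda_*\|$, so that $\|\lambda_t\|^2\le2(e_t^2+\sigma_*^2)$, and let $b_t$ be the bias at $\lambda_t$. The proximal map is nonexpansive, and $\lambda_*$ is a fixed point of the exact update. By strong convexity,
$$\mathbb E[e_{t+1}^2\mid\lambda_t]\le(1-2\gamma_t\mu)e_t^2+2\gamma_t\|b_t\|e_t+\gamma_t^2aL^2(4e_t^2+6\sigma_*^2).$$
We have $4\gamma_taL^2\le\mu/4$. Since $T\ge16\kappa^2$, we also have
$$2\|b_t\|e_t\le\tfrac\mu2e_t^2+\tfrac2\mu\|b_t\|^2\le\tfrac{3\mu}4e_t^2+4\mu\kappa^2\sigma_*^2/T.$$
Thus $E_t\triangleq\mathbb Ee_t^2/\sigma_*^2-4\kappa^2/T$ satisfies $E_0\le1$ and
$$E_{t+1}\le\Big(1-\frac2{t+t_0}\Big)E_t+\frac{3t_0}{4(t+t_0)^2}.$$
Induction gives $E_t\le t_0/(t+t_0)$, which proves the claim. We now verify (3) in three ways.

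*(i) General base, no clipping.* Following Kim et al. (2025), the inequality $\|u\|_\infty^2\le u_i^2+\max_{j\ne i}u_j^2$ gives $\mathbb E[u_i^2\|u\|_\infty^2]\le r_4+M_d$. Cross terms vanish by symmetry, so
$$\mathbb E\|u\circ g\|^2\le L^2\,\mathbb E\big[\|u\|_\infty^2\|m+c\circ u\|^2\big]\le L^2(r_4+M_d)\|\lambda\|^2.$$
Hence $a=1+r_4+M_d$ is valid. For the Gaussian, $M_d\le4\log(d\,\mathbb Ee^{u_1^2/4})$, so $a\le6+4\log d$.

*(ii) Gaussian base, clipping at $\tau^2=2\log T$.* The second moment bound holds with $a=1+2\log T$. By Cauchy–Schwarz in each coordinate, the squared bias is at most
$$\mathbb E(|u_1|-\tau)_+^2\;\mathbb E\|g\|^2\le e^{-\tau^2/2}L^2\|\lambda\|^2=L^2\|\lambda\|^2/T.$$

*(iii) Gaussian base, no clipping, $\bar L<\infty$.* Let $g_i'$ be $g_i$ with $u_i$ replaced by an independent copy $u_i'$. Then $g_i^2\le2g_i'^2+2\bar L^2c_i^2(u_i-u_i')^2$. Using this on the event $|u_i|>\tau$ gives
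$$\mathbb E\|u\circ g\|^2\le(\tau^2+2)\,\mathbb E\|g\|^2+2\bar L^2\|c\|^2\,\mathbb E\big[(u_1^4+u_1^2)\mathbf 1\{|u_1|>\tau\}\big].$$
The last expectation is at most $12e^{-\tau^2/4}$ by Cauchy–Schwarz. The choice $\tau^2=8\log(\bar L/L)$ gives $a=27+8\log(\bar L/L)$.

Taking the best of the three completes the proof. ∎

### B.2 Proofs of Results in Section 3

In both theorems, let $s$ be the power of two in $[8KT,16KT)$.

**Proof of Theorem 1.** Take $r=2k$, and let $Q$ be the largest power of two with $(256r_4\kappa+2)rQ\le d$. Then $p+n\le d$, and $c'd/\kappa\le Q\le d$ for some $c'=c'(\varphi,k)>0$.

For large $C$, the assumption $d\ge C\kappa^9$ implies (2) and $Q\ge c'd^{8/9}$. Consequently $Q^3\le s\le16Kd^k\le Q^r$ and $\bar L\ge Q^5L$.

Since $\varphi$ is positive, $t_\varphi(Q)\to\infty$ as $Q\to\infty$. For large $C$, Lemma 2(a) therefore gives
$$\Gamma\ge r^{-3/2}2^{-r-1}t_\varphi(Q)\ge\sqrt{768K}.$$
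Apply Lemma 1. ∎

**Proof of Theorem 2.** The upper bound is Proposition 1. For the lower bound, let $Q$ be the power of two in $(N^{1/5}/2,N^{1/5}]$. Put $k=\lfloor\log s/\log Q\rfloor$ and $r=Ak$.

For large $C$, we have $Q\ge Q_0$ and $r\le\log T$. Hence $\kappa r\le(N/C)^{1/40}\le Q^{1/8}$, which is (2). Moreover, $s\ge T\ge Q^5$ and $\bar L\ge Q^5L$. Since $p+n\lesssim Q^{9/8}$, we also have $p+n\le Q^5\le d$.

For large $C$, Lemma 2(b) gives $\Gamma^2\ge(\log Q)/A^2\ge768K$. Apply Lemma 1. ∎

**Proof of Corollary 1.** We have $t_\varphi(n)\asymp\log n$ for the Laplace base and $t_\varphi(n)\asymp n^{1/\nu}$ for the Student base. In both cases, the inequality $M_d\le t^2+d\,\mathbb E(u_1^2-t^2)_+$ at $t=t_\varphi(d)$ gives $M_d\lesssim t_\varphi(d)^2$. Combine Proposition 1 and Theorem 1, noting that $\log(d/\kappa)\asymp\log d$. ∎

### B.3 Proofs of Results in Section 4

#### B.3.1 Proof of Proposition 2

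The gradient formula is the product rule, and $\|H(z)\|_{\rm op}\le\alpha+\beta=L$.

Away from the origin, the $C^1$ function $z_i\|z\|$ has Hessian $\mathrm e_i\hat z^\top+\hat z\mathrm e_i^\top+\hat z_i(\mathrm I-\hat z\hat z^\top)$. Write $\mathrm e_i=a\hat z+bv$ with a unit vector $v\perp\hat z$ and $a^2+b^2=1$. The Hessian acts as
$$B=\begin{pmatrix}2a&b\\b&a\end{pmatrix}$$
on the span of $\hat z$ and $v$, and as $a\mathrm I$ on its complement. The matrices $2\mathrm I\mp B$ have nonnegative diagonals and determinants $3(1\mp a)^2$. So the Hessian has norm at most $2$.

Each function $\frac\alpha2\|z\|^2\pm\frac\beta2z_i\|z\|$ is therefore strongly convex with constant $\alpha-\beta=\mu$. Their maximum is $\ell_{\rm w}$. ∎

#### B.3.2 Proof of Proposition 3

For $b>0$, let $h(z)=b^{-1}\log\sum_{j\ge2}2\cosh(bz_j)$. Then $\|\nabla h\|\le1$ and $\|\nabla^2h\|_{\rm op}\le b$. For $\phi\in\{0,\pi/2\}$, put
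$$\Theta(z)=b(z_1+h(z))+\phi,\qquad\ell(z)=\frac\alpha2\|z\|^2+\frac\beta{3b^2}\cos\Theta(z).$$
The matrix
$$\nabla^2\ell-\alpha \mathrm I=-\frac\beta3\Big[\cos\Theta\,(\mathrm e_1+\nabla h)(\mathrm e_1+\nabla h)^\top+\frac{\sin\Theta}{b}\nabla^2h\Big]$$
has norm at most $\beta$, as required.

Take $\lambda=(0,\mathbf 1)$ and $\lambda'=(t\mathrm e_1,\mathbf 1)$. By Fatou's lemma,
$$\liminf_{t\to0}\frac{\mathbb E\|\widehat{\nabla f}(\lambda;u)-\widehat{\nabla f}(\lambda';u)\|^2}{t^2}\ge\frac{\beta^2}9\,\mathbb E\Big[\cos^2\Theta(u)\sum_{j\ge2}u_j^2\,\partial_jh(u)^2\Big].$$
The values of $\cos^2\Theta$ for the two phases add to one. As $b\to\infty$, the sum converges almost surely to $\max_{j\ge2}u_j^2$. For large $b$ and the better phase, the right side therefore exceeds $\beta^2M_{d-1}/20=(L-\mu)^2M_{d-1}/80$. ∎

#### B.3.3 Proof of Lemma 1

We enlarge $Q_0(\varphi)$ as needed. Steps 1–4 use only (2).

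Put $\psi_j=\sqrt r\,\partial_jW_\theta$. Almost everywhere, $\nabla V_\theta$ equals $w_I$ or $(w_I+w_J)/2$, where $I$ and $J$ are the two best words. Hence
$$0\le\psi_j\le1,\qquad\sum_j\psi_j=r,\qquad0\le\partial_{y_j}P_\theta\le\tfrac14\kappa\sqrt Q\,\psi_j.\tag{4}$$

**Step 1: The targets are admissible, and a query reveals at most one bit.**

The function $P_\theta$ is smooth and convex. The function $S_\theta$ is $\sqrt2$-Lipschitz, and $S_\theta(0)\le3\le R/2$. Thus $P_\theta$ vanishes for $\|z\|\le R/(2\sqrt2)$. Elsewhere,
$$\|\nabla P_\theta(z)\|\le\sqrt2G\le(\kappa-1)\|z\|.$$
So $\|\nabla\ell_\theta(z)\|\le\kappa\|z\|$ everywhere.

Differentiating the smoothing density and using $|\partial_jV_\theta|\le r^{-1/2}$ gives $\partial_{jj}W_\theta\lesssim1/\eta$. The Hessian of $S_\theta$ in $x$ is at most $\mathrm I$. By Lemma 4 and (2),
$$\|\nabla^2\ell_\theta\|_{\rm op}\lesssim\kappa rn^{7/2}\le\kappa Q^{65/16}.$$
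Hence $\mathrm I\preceq\nabla^2\ell_\theta\preceq\kappa Q^5\mathrm I$.

Adding $\xi$ changes $\operatorname{gap}_I$ by at most $\eta$. After smoothing, the terms of (1) with $I\in\omega$ are therefore supported in
$$D_\omega=\bigcup_{I\in\omega}\{y:\operatorname{gap}_I(y)\ge\eta\}.$$
These finitely many sets are closed and pairwise disjoint. Near a point with $y\in D_\omega$, the target depends on $\theta_\omega$ alone. Near any other point, it does not depend on $\theta$.

Write $P_\omega$ and $W_\omega$ for the functions with only bit $\omega$ switched on. Disjointness also gives
$$P_\theta=P_0+\sum_\omega\theta_\omega(P_\omega-P_0),\qquad\bar P\triangleq\mathbb E_\theta P_\theta=\tfrac12(P_0+P_{\mathbf 1}).\tag{5}$$

**Step 2: The reference point.**

In Steps 2 and 3, write $(m,c)=\lambda^\circ$ and $z=(x,y)=m+c\circ u$.

The function $\bar P$ is invariant under permutations and sign changes of $x$. It is also invariant under $\mathcal C$, which permutes the coordinates of $y$ by translation within each block. The unique optimum inherits these symmetries. Thus $m_x=0$, and all scales of $x$ equal one number $c_x$. Since $\mathcal C$ contains the constant words, $m_y$ and $c_y$ are constant on each block.

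It follows that $I_*$ and $J_*$ are each uniform on $\mathcal C$. For every $\theta$,
$$\mathbb E\psi_j(y)\le\mathbb P[j\in I_*\cup J_*]\le2/Q.\tag{6}$$
Since $\mathcal C$ permutes the cosets transitively, every integrable $\mathcal C$-invariant function $Y$ of $(u,\xi)$ satisfies
$$\mathbb E[Y\mid I_*\in\omega]=\mathbb EY,\qquad\mathbb E\big[|Y|\,\mathbf 1\{y\in D_\omega\}\big]\le\mathbb E|Y|/s.\tag{7}$$

The stationarity conditions are
$$m_i=-\mathbb E\,\partial_i\bar P(z),\qquad1/c_i=c_i+a_i,\qquad a_i\triangleq\mathbb E[u_i\partial_i\bar P(z)].$$
By convexity, $\partial_i\bar P(z)$ is nondecreasing in $u_i$. Hence $a_i\ge0$ and $1/(1+a_i)\le c_i\le1$.

For a coordinate $j$ of $y$, (4), (6), and Hölder's inequality give $a_j\lesssim\kappa\sqrt Q\,Q^{-3/4}\le Q^{-1/8}$. Together with (4) and (6), this yields
$$\tfrac12\le c_j\le1,\qquad|m_j|\le\kappa/(2\sqrt Q).\tag{8}$$
For a coordinate $i$ of $x$, we have $a_i\le G/\sqrt p$. Therefore
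$$\sqrt p\,c_x\ge\frac p{\sqrt p+G}\ge\tfrac12\min\{\sqrt p,\ p/G\}\ge8\sqrt{r_4}\,R.$$

Let $\bar w=\mathbf 1/(Q\sqrt r)$ be the average of the $w_I$. The mean of the two largest $h_I$ is at least the mean of all of them. Since $\xi$ is centered,
$$S_\theta(z)\ge S_0(z)\ge X\triangleq\|x\|_1/\sqrt p+\langle\bar w,y\rangle.$$
We have $\operatorname{Var}X\le2$. Hölder's inequality gives $\mathbb E|u_i|\ge r_4^{-1/2}$, and (8) gives $|\langle\bar w,m_y\rangle|\le1$. Thus
$$\mathbb EX\ge\sqrt{p/r_4}\,c_x-1\ge8R-1.$$
By Chebyshev's inequality,
$$\mathbb P[S_0(z)<2R]\le1/n.\tag{9}$$

We also claim that
$$\|\lambda^\circ\|^2\lesssim n.\tag{10}$$
By (8), it suffices to bound $pc_x^2$. If $\kappa\le2$, then $pc_x^2\le p\lesssim n$. Suppose $\kappa>2$. Using $\Psi(t)\ge G(t-2R)$, convexity with $\bar P(0)=0$, and stationarity,
$$G(\mathbb EX-2R)\le\mathbb E\bar P(z)\le\mathbb E\langle\nabla\bar P(z),z\rangle=\sum_i(1-c_i^2-m_i^2)\le p+n.$$
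Since $G\ge\kappa R/8$, we get $\mathbb EX\lesssim R$. Hence $\sqrt p\,c_x\lesssim R$, proving (10).

**Step 3: The effect of one bit.**

Consider the gradient at $\lambda^\circ$ of $\lambda\mapsto\mathbb E_{q_\lambda}[P_\omega-P_0]$. Let $g_\omega$ be its $c_y$ component, and let $g_\omega'$ collect its other components. By symmetry, $\|g_\omega\|$ does not depend on $\omega$.

The vector $\nabla(P_\omega-P_0)$ vanishes unless $y\in D_\omega$. Its $x$ entries have magnitude at most $G/\sqrt p$, and its $y$ part has norm at most $2G$. By (7),
$$\|g_\omega'\|^2\le6G^2/s^2,\qquad s\|g_\omega\|\le2G\,\mathbb E\|u_y\|_\infty\le2G(r_4n)^{1/4}.\tag{11}$$

For a lower bound, note that
$$\big\|\nabla_y(P_\omega-P_0)-G\nabla(W_\omega-W_0)\big\|\le2G\,\mathbf 1\{S_0<2R,\ y\in D_\omega\}.$$
By (7), (9), Cauchy–Schwarz, and $\mathbb E\|u_y\|_\infty^2\le n$, the vector $sg_\omega$ is within distance $2G$ of
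$$sG\,\mathbb E[u_y\circ\nabla(W_\omega-W_0)(y)]=\frac G2\,\mathbb E\big[u_y\circ(w_{I_*}-w_{J_*})\,\mathbf 1\{\operatorname{gap}_{I_*}(y+\xi)>2\eta\}\ \big|\ I_*\in\omega\big].$$
The equality follows from (1).

By (8), the coordinates of $y+\xi$ have densities at most $2\|\varphi\|_\infty$. Lemma 5 shows that the indicator vanishes with probability at most $4\|\varphi\|_\infty n\sqrt r\,\eta\le1/n$. By (7) and Cauchy–Schwarz, removing the indicator changes the right side by at most $G$. Therefore
$$s\|g_\omega\|\ge G(\Gamma/2-3).\tag{12}$$

**Step 4: Bounded curvature.**

Let $F_\theta$ be the objective for $\ell_\theta$. Fix $v\in\mathbb R^n$ with $\|v\|\le Q^{-1/2}$. Let $\lambda(t)$ be $\lambda^\circ$ with the scales of $y$ replaced by $c=c_y^\circ+tv$. We claim that, for some $K=K(\varphi)\ge1$,
$$\frac{\mathrm d^2}{\mathrm dt^2}F_\theta(\lambda(t))\le K\|v\|^2\qquad\text{for all }\theta\text{ and }t\in[0,1].\tag{13}$$

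Expectations in this step are under $\lambda(t)$, and $c_j\ge1/4$ by (8). Put $\pi_j(t)=\mathbb E\psi_j$. The variables $\varsigma(u_i)$ are independent and centered, so Lemma 3 and Cauchy–Schwarz give
$$|\pi_j'(t)|=\Big|\mathbb E\Big[\psi_j\sum_i\frac{v_i}{c_i}\varsigma(u_i)\Big]\Big|\lesssim\|v\|\sqrt{\pi_j(t)}.$$
With (6), this yields $\pi_j(t)\lesssim1/Q$ on $[0,1]$.

The second derivative in (13) equals
$$\sum_jv_j^2(1+c_j^{-2})+\mathbb E\big[\Psi''(S_\theta)\langle\nabla W_\theta,v\circ u_y\rangle^2\big]+\mathbb E\big[\Psi'(S_\theta)\langle v\circ u_y,\nabla^2W_\theta\,(v\circ u_y)\rangle\big].$$
The first term is at most $17\|v\|^2$.

By (4) and Cauchy–Schwarz, $\langle\nabla W_\theta,v\circ u_y\rangle^2\le\sum_j\psi_jv_j^2u_j^2$. The second term is thus at most
$$\kappa\sum_jv_j^2\sqrt{r_4\pi_j}\lesssim\kappa Q^{-1/2}\|v\|^2.$$

By Lemmas 4 and 3, the third term is at most
$$4\sqrt r\,G\sum_jv_j^2\,\mathbb E[u_j^2\partial_j\psi_j]\le16\sqrt r\,G\sum_jv_j^2\,\mathbb E\big[\psi_j\,|u_j|\,|1+\varsigma(u_j)|\big].$$
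Hölder's inequality with exponents $(8/5,4,8)$ bounds each expectation by a constant times $Q^{-5/8}$. Since $\sqrt r\,G\le\kappa r\sqrt Q$, the third term is $\lesssim\kappa rQ^{-1/8}\|v\|^2$. Condition (2) now proves (13).

**Step 5: Unrevealed bits move the optimum.**

From here on, expectations are over the uniform $\theta$ and the algorithm's randomness. By (5) and the definition of $\lambda^\circ$, we have $\nabla F_\theta(\lambda^\circ)=(Z,Z')$, where
$$Z=\sum_\omega(\theta_\omega-\tfrac12)g_\omega,\qquad Z'=\sum_\omega(\theta_\omega-\tfrac12)g_\omega'.$$
Put $\zeta^2=\mathbb E\|Z\|^2=s\|g_\omega\|^2/4$. From (11), (12), and $\Gamma^2\ge768K$,
$$\zeta^2\ge\frac{G^2\Gamma^2}{64s},\qquad\frac12\mathbb E\|Z'\|^2\le\frac{3G^2}{4s}\le\frac{\zeta^2}{16K}.\tag{14}$$
From (11), (2), and $s\ge Q^3$, we also have $\zeta^2\lesssim\kappa^2n^{3/2}/s\le Q^{-5/4}$. Hence $6\zeta^2\le1/Q$.

Let $\lambda_*$ minimize $F_\theta$. We bound the gap $F_\theta(\lambda^\circ)-F_\theta(\lambda_*)$ from both sides.

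When $\|Z\|^2\le6\zeta^2$, applying (13) with $v=-Z/K$ shows that the gap is at least $\|Z\|^2/(2K)$. Expanding the fourth moment of a sum with independent signs gives $\mathbb E\|Z\|^4\le3\zeta^4$. Therefore $\mathbb E[\|Z\|^2\mathbf 1\{\|Z\|^2>6\zeta^2\}]\le\zeta^2/2$, and the expected gap is at least $\zeta^2/(4K)$.

Let $\Delta=c_y^\circ-c_{*,y}$. By $1$-strong convexity and Young's inequality, the gap is at most
$$\langle Z,\Delta\rangle-\tfrac12\|\Delta\|^2+\tfrac12\|Z'\|^2.$$
Combining the two bounds with (14),
$$\frac{3\zeta^2}{16K}\le\mathbb E\langle Z,\Delta\rangle-\frac12\mathbb E\|\Delta\|^2.\tag{15}$$

Strengthen the oracle so that it reveals $\theta_\omega$ whenever a query has $y\in D_\omega$. Let $\mathcal G$ be generated by the algorithm's random seed and the revealed indices and bits. By Step 1, the output $\hat c_y$ is $\mathcal G$-measurable. We may assume it is square integrable, since otherwise the risk is infinite.

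Each queried index is determined by the seed and the earlier answers. Given $\mathcal G$, the unrevealed bits are therefore independent and uniform, and there are at least $s-T$ of them. With $\bar Z=\mathbb E[Z\mid\mathcal G]$, we get
$$(1-T/s)\zeta^2\le\mathbb E\|Z-\bar Z\|^2\le\zeta^2,\qquad\mathbb E\|\bar Z\|^2\le\frac Ts\zeta^2\le\frac{\zeta^2}{8K}.$$
The vector $Z-\bar Z$ is orthogonal in $L^2$ to the $\mathcal G$-measurable vector $c_y^\circ-\hat c_y$. Hence
$$\begin{aligned}\mathbb E\langle Z,\Delta\rangle&=\mathbb E\langle\bar Z,\Delta\rangle+\mathbb E\langle Z-\bar Z,\ \hat c_y-c_{*,y}\rangle\\&\le\frac12\mathbb E\|\Delta\|^2+\frac{\zeta^2}{16K}+\zeta\big(\mathbb E\|\hat c_y-c_{*,y}\|^2\big)^{1/2}.\end{aligned}$$
Substituting into (15) and using (14),
$$\mathbb E\|\hat c_y-c_{*,y}\|^2\ge\frac{\zeta^2}{64K^2}\gtrsim\frac{(\kappa-1)^2\,n\,\Gamma^2}s.\tag{16}$$

Strong convexity also gives $\|\lambda_*-\lambda^\circ\|^2\le\|Z\|^2+\|Z'\|^2$. With (10), this implies
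$$\mathbb E\|\lambda_*\|^2\lesssim n.\tag{17}$$

**Step 6: Filling the dimension.**

Take the direct sum of $D=\lfloor d/(p+n)\rfloor$ independent copies of the random target. Give each remaining coordinate the potential $\kappa z_i^2/2$. By Step 1, the resulting target lies in $\mathcal F$.

The objective separates over the copies. The remaining coordinates contribute at most $(p+n)/\kappa\lesssim n$ to $\sigma_*^2$. By (17), $\mathbb E\sigma_*^2\lesssim Dn$.

Inequality (16) applies to each copy, with the other copies treated as part of the algorithm's seed. Every algorithm therefore satisfies
$$\mathbb E\|\hat\lambda-\lambda_*\|^2\gtrsim\frac{(\kappa-1)^2\Gamma^2}s\,Dn\gtrsim\frac{(\kappa-1)^2\Gamma^2}s\,\mathbb E\sigma_*^2.$$
At least one target in this finite family has relative risk $\gtrsim(\kappa-1)^2\Gamma^2/s$. ∎

#### B.3.4 Proof of Lemma 2

**(a)** Take $\mathcal C=\mathbb F_Q^r$. Let $\mathcal C_0$ be an $\mathbb F_2$-subspace of index $s$, all of whose words have first symbol $0$. Such a subspace exists because $Q\le s\le Q^r$.

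By (5), $\bar P$ is also invariant under permutations of the blocks. So $m_y^\circ$ and $c_y^\circ$ are constant vectors. The word $I_*$ selects the largest entry of $y+\xi$ in each block, and $J_*$ differs from it in exactly one block $b_*$.

Let $U_b$ be the entry of $u_y$ that $I_*$ selects in block $b$. Consider coordinate $0$ of the first block in the vector defining $\Gamma$. By (7) and exchangeability of the blocks,
$$\Gamma\ge r^{-1/2}\,\mathbb E[U_1\mathbf 1\{b_*=1\}]=r^{-3/2}\,\mathbb E\,U_{b_*}.$$
By (8) and $\|\xi\|_\infty\le1/4$, we have $U_{b_*}\ge\min_b\max_ju_{(b,j)}-1$.

Each block maximum exceeds $t_\varphi(Q)$ with probability at least $1/2$, independently of the others. The negative part of their minimum has expectation at most $r\,\mathbb E|u_1|\le r$. Hence $\mathbb EU_{b_*}\ge2^{-r}t_\varphi(Q)-r-1$.

**(b)** Fix $r$ distinct points of $\mathbb F_Q$, which is possible by (2). Let $\mathrm{RS}_k$ be the set of evaluation vectors of polynomials of degree less than $k$. Choose an $\mathbb F_2$-subspace $\mathcal C$ of size $s$ with $\mathrm{RS}_k\subseteq\mathcal C\subseteq\mathrm{RS}_{k+1}$, and let $\mathcal C_0=\{0\}$. This code contains the constant words, and distinct words agree in at most $k$ positions.

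Put $X_I=\sum_{j\in I}c_j^\circ u_j$. By (8), for $I\ne J$,
$$\mathbb E(X_I-X_J)^2\ge(r-k)/2\ge r/4.$$
Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18) states that $s$ centered jointly Gaussian variables with pairwise $L^2$ distances at least $\delta$ have expected maximum at least $c_{\rm S}\,\delta\sqrt{\log s}$, for a universal $c_{\rm S}>0$. Thus
$$\mathbb E\max_IX_I\ge\tfrac12c_{\rm S}\sqrt{rk\log Q}.$$

The sum $\sum_{j\in I}m_j^\circ$ does not depend on $I$, and $\sum_{j\in I}|\xi_j|\le1/2$. Hence $X_{I_*}\ge\max_IX_I-1$.

Take the inner product of the vector defining $\Gamma$ with $c_y^\circ\circ w_0$, where $w_0$ corresponds to the zero word. This test vector has norm at most one. By (7),
$$\Gamma\ge\frac1r\,\mathbb E\sum_{j\in I_*\setminus J_*}c_j^\circ u_j\ge\frac1r\Big(\mathbb E\max_IX_I-1-k\,\mathbb E\|u_y\|_\infty\Big).$$
Since $\mathbb E\|u_y\|_\infty\le\sqrt{2\log2n}\le2\sqrt{\log Q}$ and $r=Ak$,
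$$\Gamma\ge\Big(\frac{c_{\rm S}}{2\sqrt A}-\frac2A\Big)\sqrt{\log Q}-1.$$
Any integer $A\ge\max\{2,\,64/c_{\rm S}^2\}$ gives the statement. ∎
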